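# Relaxation Has Its Limits: Rate Bounds for $\ell_1$ Sign Decoding on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tropp proposed to communicate over the Gaussian channel by sending a sum of $m$ signed atoms and reading the message from the signs of an $\ell_1$-penalized fit. He attributed the low rate he obtained to his analysis. This article shows that the scheme itself is limited. We assume that the message is uniform over all $m$-sparse sign vectors, that the atoms are real unit vectors, that the signal-to-noise ratio $S$ is fixed, and that the whole sign pattern must be recovered with probability tending to one. The dictionary is otherwise arbitrary, and an oracle may choose the penalty.**

**For dictionaries of subexponential size, the rate is at most $S/(2+S)$ nats per transmission. This is strictly below Shannon capacity for every $S>0$, and it is less than twice the rate of random dictionaries. If dictionaries of any size and all sparsity levels $m\ge2$ are admitted, the supremum of the rate over all $S$ is exactly two bits. The converse rests on a proof that reliable decoding forces the residual of the convex program to be nearly additive. The two-bit construction uses acute point sets.**

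***Index Terms*— Channel capacity, convex relaxation, lasso, sparse superposition codes, support recovery**

## I. Introduction

When a recovery guarantee is disappointing, either the proof or the algorithm may be at fault. Tropp faced this situation in [1, Secs. I-D and IV-D]. He built a channel code from sparse combinations of atoms, decoded it by convex relaxation, and obtained a rate far below capacity. He suggested that the gap was not intrinsic and that tools stronger than the coherence parameter could close it.

Stronger tools did improve the rate for random dictionaries [2], [3]. We ask how far it can be improved when the dictionary may be designed freely.

### A. The Coding Problem

Let $\Phi$ be a real $d\times N$ matrix whose columns, the *atoms*, have unit norm. The message $c$ is uniform over the vectors with exactly $m$ nonzero entries, each equal to $\pm1$. The receiver observes

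$$s=\Phi c+\nu,\qquad \nu\sim\mathrm N(0,\sigma^2I).$$

Since $\mathbb E\|\Phi c\|^2=m$, the signal-to-noise ratio (SNR) is $S=m/(\sigma^2d)$. The receiver solves

$$\min_b\ \tfrac12\|s-\Phi b\|^2+\gamma\|b\|_1. \tag{1}$$

Decoding *succeeds* if, for some $\gamma>0$, the minimizer $b_\star$ is unique and $\operatorname{sgn}b_\star=c$. This is the decoding rule of [1], except that $\gamma$ may depend on the message and the noise. Every data-driven choice of penalty is therefore covered.

A *scheme* is a sequence of pairs $(\Phi,m)$ with $d\to\infty$. It is *reliable* at SNR $S$ if its success probability tends to one. Its *rate*, in nats, is

$$R=\limsup_{d\to\infty}\ \frac1d\log\left[2^m\binom Nm\right].$$

### B. Contributions

Theorems 9 and 10 establish the following facts about reliable schemes.

- If $\log N=o(d)$, or if $m\to\infty$, then $R\le S/(2+S)$.
- If $m\ge2$ is fixed, then $R<m\log\frac m{m-1}$ at every SNR.
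- With $m=2$, every rate below two bits is attained once $S$ is large enough. No scheme with $m\ge2$ attains two bits.

We exclude $m=1$ because (1) then performs a nearest-neighbor search in an ordinary codebook.

In the language of variable selection, the first result says that, as $m\to\infty$, every design requires

$$d\ \ge\ \bigl(1+2/S-o(1)\bigr)\,m\log(N/m).$$

The table compares three rates for subexponential dictionaries.

| $S$ | Random dictionaries, $\frac{S}{2+2S}$ | Our bound, $\frac S{2+S}$ | Capacity, $\frac12\log(1+S)$ |
|---|---|---|---|
| 1 | 0.250 | 0.333 | 0.347 |
| 10 | 0.455 | 0.833 | 1.199 |
| 100 | 0.495 | 0.980 | 2.308 |

We do not determine where the optimal rate for subexponential dictionaries lies between the first two of these.

The main difficulty is that the solution of (1) involves the inverse Gram matrix of the transmitted atoms, about which we assume nothing. We show that reliability itself supplies the missing control.

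### C. Outline

Section II collects background. Section III develops the structure of reliable schemes, and Section IV uses it to prove the converse. Section V contains the two-bit construction. Section VI discusses earlier work and limitations. Two supporting arguments appear in the appendices.

## II. Background

### A. Random Atoms

Unmarked norms are Euclidean, and $\operatorname{Var}$ denotes the trace of a covariance matrix. An event holds *with high probability* (whp) if its probability tends to one. Within such events, $o(\cdot)$ refers to a deterministic bound.

Let $x_1,x_2,\dots$ be atoms sampled without replacement and given independent uniform signs. We identify $\Phi c$ with $x_1+\dots+x_m$. Write $P_n$ for the orthogonal projector onto the span of $x_1,\dots,x_n$, and put $P=P_m$ and $P_n^\perp=I-P_n$.

We use two elementary facts. First, sampling without replacement does not increase the variance of a sum with nonnegative weights. Second, given the first $n\le N/2$ atoms, the next atom is within total variation $n/N$ of uniform and has density at most two.

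The covariance of a signed atom is $\Sigma=\Phi\Phi^{\mathsf T}/N$, which has unit trace.

*Proposition 1:* If $u$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, then $\mathbb E\|P_n^\perp u\|^2\le1/(1+n\lambda)$.

*Proof:* The vector $v=\sum_{j\le n}\langle u,x_j\rangle x_j$ lies in the range of $P_n$. It has mean $n\lambda u$ and variance at most $n\lambda$. Hence $\mathbb E\|u-v/(1+n\lambda)\|^2\le1/(1+n\lambda)$. ∎

### B. Optimality Conditions

Define

$$K=\{r:|\langle r,\varphi\rangle|\le1\text{ for every atom }\varphi\}.$$

A signed atom $x$ is *tight* at $r\in\gamma K$ if $\langle r,x\rangle=\gamma$.

When $x_1,\dots,x_m$ are linearly independent, let $x_1^\dagger,\dots,x_m^\dagger$ be the dual basis of their span. Set

$$y=\sum_{j\le m}x_j^\dagger,\qquad a=\max_{j\le m}\ \langle x_j^\dagger,y\rangle .$$

Then $\langle y,x_j\rangle=1$ for each $j\le m$, and $a\ge\|y\|^2/m\ge1/m$. The next statement is standard; compare [4] and [1, Sec. III].

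*Proposition 2:* Give (1) the input $\sum_{j\le m}A_jx_j+\nu$. It has a unique minimizer with sign pattern $c$ if and only if

- the vectors $x_1,\dots,x_m$ are linearly independent;
- the residual $r=P^\perp\nu+\gamma y$ belongs to $\gamma K$;
- each coefficient $b_j=A_j+\langle x_j^\dagger,\nu-\gamma y\rangle$ is positive; and
- no nontrivial linear relation among the signed atoms tight at $r$ has nonnegative coefficients outside $\{x_1,\dots,x_m\}$.

*Proof:* By the subgradient conditions, all minimizers share a residual $r\in\gamma K$. They are precisely the representations of the input minus $r$ as a nonnegative combination of tight signed atoms. A minimizer with sign pattern $c$ is thus unique exactly when the last condition holds, and that condition implies the first. Solving $\langle r,x_j\rangle=\gamma$ gives the two formulas. ∎

### C. Information Inequalities

We write $H$ for discrete entropy and $h$ for differential entropy. Let $V$ take finitely many values and be independent of $\nu$. If $V$ lies in a subspace of dimension at most $q$, then [5]

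$$I(V;V+\nu)\le\frac q2\log\Bigl(1+\frac{\operatorname{Var}V}{q\sigma^2}\Bigr)\le\frac{\operatorname{Var}V}{2\sigma^2}. \tag{2}$$

Vitale [6] proved that a finite centered Gaussian family $(g_v)$ satisfies

$$\log\mathbb E\exp\max_v\bigl(g_v-\tfrac12\operatorname{Var}g_v\bigr)\le\mathbb E\max_vg_v.$$

If $p$ is the density of $\nu$, then $I(V;V+\nu)\le\log\int\max_vp(z-v)\,dz$, where $v$ ranges over the values of $V$. Taking $g_v=\langle\nu,v\rangle/\sigma^2$ gives

$$I(V;V+\nu)\le\sigma^{-2}\,\mathbb E\max_v\,\langle\nu,v\rangle. \tag{3}$$

The entropy power is $\mathcal N(Z)=e^{2h(Z)/d}/(2\pi e)$. It is at most $\operatorname{Var}(Z)/d$, and it is superadditive over independent summands [5].

*Proposition 3:* Let the pair $(V,E)$ take finitely many values and be independent of $\nu$. For $0<\tau<1$,

$$h(V+E+\nu)\le h(V+\nu)-\frac d2\log(1-\tau)+\frac{\mathbb E\|E\|^2}{2\tau\sigma^2}.$$

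*Proof:* Split $\nu$ into independent parts $\nu_1,\nu_2$ with covariances $(1-\tau)\sigma^2I$ and $\tau\sigma^2I$. Data processing gives

$$h(V+E+\nu)-h(\nu)\le I(V;V+\nu_1)+I(E;E+\nu_2).$$

The first term on the right is at most $h(V+\nu)-h(\nu_1)$. Bound the second with (2). ∎

## III. Fundamental Lemmata

Throughout this section, fix a scheme that is reliable at SNR $S$ and whose rates converge to some $R\in(0,\infty]$.

### A. First Consequences of Reliability

The oracle prevents a direct use of Fano's inequality. We therefore introduce the amplified signal $s_4=4\Phi c+\nu$, which needs no oracle.

*Lemma 4:* The following statements hold whp.

- Every successful $\gamma$ satisfies $\gamma<2/a$, and $P^\perp\nu+\gamma'y\in\gamma'K$ for all $\gamma'\ge\gamma$.
- Every atom $\varphi$ satisfies
$$|\langle P^\perp\nu,\varphi\rangle|\le\frac2a\bigl(1-|\langle y,\varphi\rangle|\bigr). \tag{4}$$
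- The message lies in a list of $O(\log d)$ candidates computed from $s_4$.

Moreover, $R$ is finite, and

$$H(c\mid s_4)=o(d),\qquad \sigma\to0,\qquad \sigma^2\log(N/m)\to R/S. \tag{5}$$

*Proof:* Whp, decoding succeeds for both $\nu$ and $-\nu$, say with parameters $\gamma$ and $\tilde\gamma$. Adding the two residuals shows that $y\in K$. Adding the two coefficient vectors shows that $(\gamma+\tilde\gamma)a<2$. The first statement follows from the convexity of $K$. Applying it to $\pm\nu$ with $\gamma'=2/a$ gives (4).

Now solve (1) with input $s_4$ and any $\gamma'\in[2/a,3/a]$. The candidate residual $r+(\gamma'-\gamma)y$ is feasible, and every atom tight there is tight at $r$. The candidate coefficients satisfy

$$3+b_j-(\gamma'-\gamma)\langle x_j^\dagger,y\rangle>3-\gamma'a\ge0.$$

By Proposition 2, the program returns the message.

It remains to locate $a$. Let the index $i$ attain the maximum that defines it. Positivity of $b_i$ and of $\sum_jb_j$ gives $\langle x_i^\dagger,\nu\rangle>-1$ and $\langle y,\nu\rangle>-m$. A centered normal variable falls below minus its standard deviation with probability greater than $1/10$. So whp $\sigma\|x_i^\dagger\|\le1$ and $\sigma\|y\|\le m$, whence $1/m\le a\le Sd$. It suffices to try the powers of $3/2$ in $[2/(Sd),3m]$. There are $O(\log d)$ of them, because linear independence forces $m\le d$.

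Fano's inequality for lists and (2) now show that $R<\infty$ and $H(c\mid s_4)=o(d)$.

Given the support and the other signs, each sign is seen through a scalar channel with input $\pm4$ and noise variance $\sigma^2$. If $\sigma$ stayed bounded below along a subsequence, the chain rule would give $H(c\mid s_4)=\Omega(m)=\Omega(d)$. Hence $\sigma\to0$ and $m=o(d)$. The last limit follows because the message has entropy $m\log(N/m)+O(m)$. ∎

In particular, $N/m\to\infty$.

### B. The Margin

Every large set of atoms carries information, so the noise must correlate with one of its members.

*Lemma 5:* Fix $\beta>0$. Uniformly over sets $\mathscr B$ of at least $\beta N$ atoms and orthogonal projectors $\Pi$ of rank at most $m$,

$$W:=\mathbb E\max_{\varphi\in\mathscr B}|\langle\Pi^\perp\nu,\varphi\rangle|\ \ge\ \frac R{4S}-o(1).$$

*Proof:* Condition on the part of the message outside $\mathscr B$. Let $n$ count the remaining transmitted atoms, so that $\mathbb En\ge\beta m$. The conditional entropy of the message is at least $(\mathbb En)\log(\beta N/m)$.

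Regard $\Pi s_4$ and $\Pi^\perp s_4$ as parallel channels. By (2), the first conveys at most $\frac m2\log(1+16/\sigma^2)=o(d)$ nats. By (3), the second conveys at most $4W(\mathbb En)/\sigma^2$. Thus (5) yields

$$(\mathbb En)\bigl[\log(\beta N/m)-4W/\sigma^2\bigr]\le o(d)=o(m/\sigma^2).$$

Multiply by $\sigma^2/\mathbb En$ and use (5) again. ∎

*Lemma 6 (Margin):* Suppose that $m\to\infty$, and put $\eta=R/(80S)$. Whp,

- the vectors $x_1,\dots,x_{m+1}$ are linearly independent;
- $|\langle y,x_{m+1}\rangle|\le1-\eta$; and
- $\|x_j^\dagger\|^2\le1/\eta$ for all $j\le m$.

*Proof:* First we show that $a\ge1/5$ whp. Condition on the unsigned atoms. Their Gram matrix $G_0$ has trace $m$, so at least half of its eigenvalues are at most two. Let $\Pi$ project onto the corresponding eigenvectors, and let $\xi$ be the vector of signs. Then

$$\|y\|^2=\xi^{\mathsf T}G_0^{-1}\xi\ge\tfrac12\|\Pi\xi\|^2 .$$

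The variable $\|\Pi\xi\|^2$ has mean at least $m/2$ and variance at most $2m$. The claim follows from $a\ge\|y\|^2/m$.

Next, let $\mathscr B$ contain each atom $\varphi$ for which $P^\perp\varphi=0$ or the right side of (4) is at most $10\eta$. This set is independent of $\nu$. By (4), whp

$$\max_{\varphi\in\mathscr B}|\langle P^\perp\nu,\varphi\rangle|\le10\eta=\frac R{8S}.$$

Given the message, this maximum is a 1-Lipschitz function of $\nu$, so its variance is at most $\sigma^2\to0$. Lemma 5 therefore forces $|\mathscr B|/N\to0$ in probability.

Thus whp the atom underlying $x_{m+1}$ lies outside $\mathscr B$. This proves the first statement and gives $1-|\langle y,x_{m+1}\rangle|>5\eta a$. The second statement follows, and so does $a<1/\eta$.

Finally, given the unsigned atoms, $\langle x_j^\dagger,y\rangle$ is distributed symmetrically about $\|x_j^\dagger\|^2$. If the third statement fails, then $a>1/\eta$ with conditional probability at least $1/2$. ∎

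The margin restricts the spectrum of the whole dictionary. Appendix I contains the proof.

*Lemma 7 (Spectrum):* Suppose that $m\to\infty$. For each fixed $\alpha>0$, only $o(m)$ eigenvalues of $\Sigma$ are at least $\alpha/m$.

### C. The Residual Is Additive

*Lemma 8 (Additive Residual):* Suppose that $m\to\infty$. There are a number $\gamma_\star>0$ and an odd map $F$ from the signed atoms to $\mathbb R^d$, with $\mathbb E\|F(x_1)\|^2=1$, such that whp some $r\in\gamma_\star K$ satisfies

$$\langle r,x_j\rangle=\gamma_\star\quad(j\le m),\qquad \Bigl\|r-\nu-\sum_{j\le m}F(x_j)\Bigr\|=o(\sqrt m). \tag{6}$$

If $m$ is constant, the same conclusion holds when the $x_j$ are sampled, all with positive sign, from a suitable set of $Ne^{-o(d)}$ atoms. For these restricted messages, we still have $H(c\mid s_4)=o(d)$.

Thus, up to a small error, each transmitted atom contributes a vector to the residual that does not depend on the other transmitted atoms.

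*Proof:* Appendix II treats constant $m$, so suppose that $m\to\infty$. By Lemma 7, we may let $\alpha\to0$ so slowly that only $o(m)$ eigenvalues of $\Sigma$ reach $\alpha/m$. Let $\Pi$ project onto the remaining eigenvectors. Proposition 1 gives

$$\mathbb E\|P_{m-1}^\perp\Pi^\perp x_m\|^2\le2\sum_{\lambda\ge\alpha/m}\frac\lambda{1+(m-1)\lambda}=o(1),$$

while $\mathbb E\|P_{m-1}\Pi x_m\|^2\le2\alpha$. Consequently,

$$\mathbb E\|P_{m-1}^\perp x_m-\Pi x_m\|^2=o(1). \tag{7}$$

The map $\psi(u)=u/\max(\|u\|^2,\eta)$ is odd, bounded by $\eta^{-1/2}$, and Lipschitz with constant $1/\eta$. Put $f(x)=\psi(\Pi x)$.

Let $\mathcal G$ be the event that the dual basis exists and obeys the last bound in Lemma 6. This event depends only on the unsigned atoms, and not on their order. On $\mathcal G$, we have $x_m^\dagger=\psi(P_{m-1}^\perp x_m)$. Given the unsigned atoms, the vectors $x_j^\dagger-f(x_j)$ carry independent signs. Hence (7) implies

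$$\mathbb E\Bigl[1_{\mathcal G}\Bigl\|y-\sum_jf(x_j)\Bigr\|^2\Bigr]=m\,\mathbb E\bigl[1_{\mathcal G}\|x_m^\dagger-f(x_m)\|^2\bigr]=o(m). \tag{8}$$

Let $w^2=\mathbb E\|f(x_1)\|^2$. Since $\|x_m^\dagger\|\ge1$, we have $1-o(1)\le w\le\eta^{-1/2}$.

Expand $\|\sum_jf(x_j)\|^2$. The diagonal part has mean $mw^2$ and variance $O(m)$. The off-diagonal part has second moment at most $4\eta^{-2}m^2\operatorname{tr}[(\Pi\Sigma)^2]=o(m)$. With (8), this shows that $\|y\|^2=(w^2+o(1))m$ whp.

Summing the inequalities $b_j>0$ gives $\gamma\|y\|^2<m+\langle y,\nu\rangle=m+o(m)$ whp. So every successful $\gamma$ is at most $w^{-2}+o(1)\le w^{-1}+o(1)$. Choose a deterministic $\gamma_\star=w^{-1}+o(1)$ that exceeds these parameters whp. Set $F=f/w$ and $r=P^\perp\nu+\gamma_\star y$.

Lemma 4 places $r$ in $\gamma_\star K$. The estimate in (6) follows from (8) and from $\mathbb E\|P\nu\|^2\le m\sigma^2=o(m)$. ∎

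## IV. The Converse

### A. Performance of Arbitrary Dictionaries

*Theorem 9:* Let $R$ be the rate of a scheme that is reliable at SNR $S$.

- If $\log N=o(d)$, or if $m\to\infty$, then
$$R\le\frac S{2+S}<\frac12\log(1+S).$$
- If $m\ge2$ is constant, then
$$R\le-\frac m2\log\left[1-\frac{(2m-1)S}{m(2m-1+mS)}\right]<m\log\frac m{m-1}.$$
- In particular, $R<\log4$ whenever $m\ge2$.

The proof appears in Section IV-D, after two examples.

### B. Example: Random Dictionaries

The rate $S/(2+2S)$ is familiar from work on Gaussian dictionaries [2], [3], [7]. We verify that every smaller rate $R>0$ is attainable in our setting.

Take $m=\lceil d^{1/4}\rceil$ and $N=\lceil e^{Rd/m}\rceil$, and draw the atoms independently and uniformly from the sphere. Whp, the off-diagonal entries of the Gram matrix of the message have absolute row sums $o(1)$. For fixed $\gamma<1$, it follows that $b_j=1-\gamma+o(1)$ uniformly in $j$ and that $\|r\|^2\le(\gamma^2+1/S+o(1))m$.

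An unused atom $\varphi$ is independent of $r$. The spherical cap bound [8, Lemma 2.2] gives

$$\operatorname{Prob}\{|\langle r,\varphi\rangle|\ge\gamma\mid r\}\le2\exp\bigl(-\gamma^2d/(2\|r\|^2)\bigr).$$

A union bound proves reliability when $R<\gamma^2/(2\gamma^2+2/S)$. Now let $\gamma$ approach one. By Theorem 9, no subexponential dictionary doubles this rate.

### C. Example: Unequal Magnitudes

Unequal power allocation lifts certain iterative decoders to capacity [7]. Suppose, then, that we give the coefficients arbitrary magnitudes in $(0,A]$, with $A$ fixed and $\sigma^2=m/(Sd)$.

By Proposition 2, raising every magnitude to $A$ preserves success. The result is a scheme at SNR $A^2S$. For a subexponential dictionary, the rate of the sign pattern is therefore at most $A^2S/(2+A^2S)$, which is still below one nat.

### D. Proof of Theorem 9

We average the residuals of many messages that share a block of atoms. Convexity keeps that block identifiable. We choose geometrically decaying weights, so that deleting the block has almost the same effect as shrinking the signal. Its information can then be compared with a change of volume.

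Pass to a subsequence on which the rates converge to $R>0$ and $m$ is constant or tends to infinity. If $\log N=o(d)$, only the second case can occur. Use the sampling rule, the map $F$, and the number $\gamma_\star$ from Lemma 8.

If $m$ is constant, put $k=1$ and $\theta=1/m$. Otherwise, fix $\theta\in(0,1)$ and put $k=\lfloor\theta m\rfloor$. We will show that

$$\theta R\le-\frac12\log\left[1-\frac{\theta(2-\theta)S}{2-\theta+S}\right]. \tag{9}$$

*Step 1: Averaging.* Fix an integer $L>1/\theta$. Sample $n=kL$ atoms and divide them into blocks of size $k$, numbered $0,\dots,L-1$. Let $B$ be the set of signed atoms in block zero, and let $T$ be their sum. Let $V_t$ be the sum of $F(x_j)$ over block $t$.

By (5), $H(B)\ge\theta Rd-o(d)$. If the sample is drawn from $N'$ atoms, then

$$I(B;\text{other blocks})\le k\log\frac{N'}{N'-n}=o(d). \tag{10}$$

Define $\rho\in(0,1)$ by $k\sum_{t<L}\rho^t=m$, and give each atom of block $t$ the weight $\rho^t$. The weights lie in $[0,1]$ and sum to $m$, so they form a convex combination of indicators of $m$-element sets $J$. Every set in this combination contains block zero. Therefore

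$$Z=\nu+\sum_{t<L}\rho^tV_t$$

is the corresponding average of the vectors $Z_J=\nu+\sum_{j\in J}F(x_j)$.

For each fixed $J$, Lemma 8 supplies a point $r_J$, except with probability $o(1)$. Let $\pi$ be the total weight of the exceptional sets. Let $\bar r$ be the normalized weighted average of $r_J$ over the others.

We have $\mathbb E\pi=o(1)$ and $\mathbb E\|Z_J\|^2=O(m)$. By Cauchy–Schwarz, the exceptional sets contribute $o(\sqrt m)$ to $Z$ in expected norm. It follows that whp

$$\|Z-\bar r\|=o(\sqrt m),\qquad \bar r\in\gamma_\star K,\qquad\langle\bar r,x\rangle=\gamma_\star\quad(x\in B).$$

*Step 2: The block is identifiable.* Fix $\delta>0$, and consider the observation $Y=Z+\delta T$. The vector $T$ is an outward normal to $\gamma_\star K$ at $\bar r$. Hence the point of $\gamma_\star K$ nearest to $\bar r+\delta T$ is $\bar r$.

The map $u\mapsto u-\operatorname{proj}_{\gamma_\star K}(u)$ is 1-Lipschitz. Applying it to $Y$ and dividing by $\delta$, we estimate $T$ with error $o(\sqrt m)$ whp.

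Since $\mathbb E\|T\|^4\le3m^2$, projecting this estimate onto the ball of radius $M\sqrt m$ gives mean squared error $O(m/M^2)+o(m)$. As $M$ is arbitrary,

$$\mathbb E\bigl\|T-\mathbb E[T\mid Y]\bigr\|^2=o(m). \tag{11}$$

Let $\nu'$ be a fresh copy of the noise. Together with $m-k$ further sampled atoms, the vector $4T+\nu'$ determines a copy of $s_4$. So $H(c\mid s_4)=o(d)$ and (10) give $H(B\mid4T+\nu')=o(d)$. Using (2) conditionally on $Y$, and then (11), we obtain

$$H(B\mid Y)\le H(B\mid4T+\nu')+I(T;4T+\nu'\mid Y)=o(d).$$

Thus

$$I(B;Y)\ge\theta Rd-o(d). \tag{12}$$

*Step 3: Deleting the block rescales the signal.* Put $U=\sum_{t\le L-2}\rho^tV_t$. By exchangeability, $\sum_{t=1}^{L-1}\rho^tV_t$ has the law of $\rho U$. From (10),

$$h(Y\mid B)\ge h(\rho U+\nu)-o(d). \tag{13}$$

Also $Y=U+E+\nu$, where $E=\delta T+\rho^{L-1}V_{L-1}$. Since $\mathbb E\|E\|^2\le2m(\delta^2+\rho^{2L-2})$, Proposition 3 gives

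$$h(Y)\le h(U+\nu)-\frac d2\log(1-\tau)+\frac{Sd}\tau\bigl(\delta^2+\rho^{2L-2}\bigr). \tag{14}$$

The vector $\rho U+\nu$ has the law of $\rho(U+\nu)+\sqrt{1-\rho^2}\,\nu'$, and $\operatorname{Var}U\le k/(1-\rho^2)$. The two properties of entropy power yield

$$\frac{\mathcal N(\rho U+\nu)}{\mathcal N(U+\nu)}\ \ge\ \rho^2+\frac{1-\rho^2}{1+\dfrac{kS}{m(1-\rho^2)}}. \tag{15}$$

Combine (12)–(15). Let $d\to\infty$, then $\delta\to0$ and $L\to\infty$, and finally $\tau\to0$. In these limits $\rho\to1-\theta$ and $\rho^L\to0$, and we reach (9).

Letting $\theta\to0$ proves the first bound of the theorem. It is below capacity because $\log(1+S)>2S/(2+S)$. Taking $\theta=1/m$ proves the second bound. The third follows because $m\log\frac m{m-1}\le\log4$ for $m\ge2$, and $1<\log4$. ∎

## V. Attaining Two Bits

Suppose that $m=2$ and that the atoms are uniform on the sphere. The cap $\{x:\langle y,x\rangle>1\}$ has measure $2^{-d/2+o(d)}$. By (4) it must contain no atom, so the rate cannot exceed one bit. A designed dictionary does twice as well.

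### A. Performance of Two-Atom Codes

*Theorem 10:* For each $R<\log4$ there is a number $S_0$ with the following property. At every SNR $S\ge S_0$, some scheme with $m=2$ and rate at least $R$ is reliable, using the fixed penalty $\gamma=1/2$.

With Theorem 9, this shows that the supremum of the reliable rates, over all dictionaries, all $m\ge2$, and all SNRs, is exactly two bits.

### B. An Almost Acute Alphabet

Write $D(u,v;x)=\langle u-x,v-x\rangle$. The next lemma is a spherical form of the perturbed cube of Gerencsér and Harangi [9], which Novik adapted to centrally symmetric sets [10].

*Lemma 11:* For each integer $q\ge2$, there is a set $\mathscr A=-\mathscr A$ of $2^q$ unit vectors in $\mathbb R^{q+1}$ on which $D(u,v;x)\ge0$. Equality holds only if $x\in\{u,v\}$ or $u=-v$.

*Proof:* Start with the cube $\{\pm q^{-1/2}\}^q$, where $D\ge0$ coordinate by coordinate. Let $e$ be a unit vector orthogonal to the cube. One antipodal pair at a time, replace $\pm z$ by $\pm(z\cos t+e\sin t)$. Choose each angle $t>0$ small enough to preserve all strict inequalities that already hold.

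The exceptional triples have $D=0$ throughout, because all vectors have unit norm. Consider any other triple with $D=0$ on the cube. Its points belong to three different pairs, since $u=v$, $x=-u$, and $x=-v$ would each give $D>0$.

For unit vectors, $D=1+\langle u,v\rangle-\langle x,u\rangle-\langle x,v\rangle$. If $x$ is the first of the three points to move, then $D$ becomes $(1-\cos t)(1+\langle u,v\rangle)>0$. If $u$ moves first, then $D$ becomes $(1-\cos t)(1-\langle x,v\rangle)>0$. The case of $v$ is symmetric. ∎

### C. Proof of Theorem 10

Fix $q\ge6$, and let $\Delta$ be the least positive value of $D$ on $\mathscr A$. Put $d=n(q+1)$ and $N=2^{(q-5)n}$. Form each atom by concatenating $n$ independent uniform letters from $\mathscr A$ and dividing by $\sqrt n$. The rate tends to $\frac{q-5}{q+1}\log4$, which exceeds $R$ for large $q$.

Whp, the transmitted atoms $x_1,x_2$ have antipodal letters in at most $n/q$ positions. Consider an unused signed atom $x$. If fewer than $n/q$ positions contribute positively to $D(x_1,x_2;x)$, then $x$ agrees with $x_1$ or $x_2$ in at least $n(1-2/q)$ positions. This has probability at most

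$$2^n\,2^{-(q-1)(1-2/q)n}\le2^{-(q-4)n}.$$

A union bound shows that whp $D(x_1,x_2;x)\ge\Delta/q$ for every unused signed atom.

Put $\kappa=\langle x_1,x_2\rangle$, which tends to zero in probability. Then $y=(x_1+x_2)/(1+\kappa)$, and

$$1-\langle y,x\rangle=\frac{D(x_1,x_2;x)}{1+\kappa}\ge\frac\Delta{2q}.$$

Whp, every atom satisfies $|\langle P^\perp\nu,\varphi\rangle|\le2\sigma\sqrt{\log N}\le\sqrt{8/S}$. If $S>128q^2/\Delta^2$ and $\gamma=1/2$, the residual is therefore feasible and no unused atom is tight. Both coefficients equal $1/2+o(1)$, so Proposition 2 gives success.

The success probability averaged over dictionaries tends to one, so some deterministic sequence of dictionaries is reliable. ∎

## VI. Discussion

### A. Comparison with Related Work

Wainwright [2] found the threshold $d\approx2m\log N$ for sign recovery with Gaussian dictionaries, and Dossal et al. [3] gave explicit nonasymptotic bounds. Their negative results concern those random ensembles. Candès and Plan [11] gave sufficient conditions for deterministic incoherent dictionaries with random messages. For arbitrary dictionaries and random messages, the published rate bounds we know are information-theoretic ones that apply to every decoder. Theorem 9 improves on Shannon's bound at each SNR for subexponential dictionaries.

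Barron and Joseph developed superposition codes that approach capacity under other decoders, and they identified $S/(2+2S)$ as a threshold for equal powers [7], [12]. In [12], they left open whether convex projection could also reach capacity. Their messages take one atom from each of several prescribed sections, so our theorem does not settle that version of the question.

Linial and Novik [13] proved that $d$ must be at least of order $m\log(N/d)$ when noiseless $\ell_1$ minimization recovers *every* $m$-sparse vector. Their hypothesis permits no exceptional messages.

The averaging in Section IV-D can be read as an entropic, many-atom version of the Danzer–Grünbaum volume argument [14], which bounds sets without obtuse angles by $2^d$. Kupavskii and Zakharov [15] studied sets in which all angles are acute by a fixed margin. Theorem 10 needs a margin only for most pairs.

### B. Limitations and Extensions

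*1) The Exact Rate:* For subexponential dictionaries, the optimum lies between $S/(2+2S)$ and $S/(2+S)$. At $m=2$ and high SNR, the corresponding factor of two is real. We do not know whether any of this advantage survives as $m$ grows.

*2) The Error Criterion:* Above our bounds, the error probability cannot tend to zero. We have not shown that it tends to one. The proof does not cover decoders that threshold the minimizer or tolerate some incorrect atoms.

*3) Restricted Messages:* The uniform distribution matters. If each message takes one atom from each of several orthogonal blocks, then (1) separates into problems with $m=1$.

### C. Conclusions

Neither a sharper analysis nor a better subexponential dictionary can bring the scheme of [1, Sec. IV-D] to capacity. To get there, one must change the message set, the decoding rule, or the error criterion.

## Appendix I: The Spectrum of a Reliable Dictionary

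We prove Lemma 7. Put $n=m+1$. By Lemma 6, the Gram matrix $G$ of $x_1,\dots,x_n$ is invertible whp.

*Step 1: Regression coefficients.* Write $Px_n=\sum_{j\le m}\ell_jx_j$. We claim that for each $\varepsilon\in(0,1)$ there is a $\zeta>0$ such that whp

$$\sum_{|\ell_j|>\zeta}|\ell_j|\le1-\eta,\qquad\sum_{|\ell_j|\le\zeta}\ell_j^2\le\varepsilon. \tag{16}$$

Given the unsigned atoms, the $\ell_j$ have independent uniform signs. Lemma 6 says that $\sum_j\ell_j=\langle y,x_n\rangle\le1-\eta$ whp.

Suppose that the first bound fails. Then some set of at most $\lceil1/\zeta\rceil$ coefficients has absolute sum above $1-\eta$. With conditional probability at least $2^{-\lceil1/\zeta\rceil-1}$, these are positive and the remaining sum is nonnegative.

Suppose that the second bound fails. By the Berry–Esseen theorem, the small coefficients sum to more than one with conditional probability at least

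$$\operatorname{Prob}\{\mathrm N(0,\varepsilon)>1\}-\zeta/\sqrt\varepsilon.$$

This is positive for small $\zeta$. Independently, the remaining sum is nonnegative with probability at least $1/2$.

Either failure makes $\sum_j\ell_j>1-\eta$ with conditional probability bounded below. This proves (16).

*Step 2: The Gram matrix has few large eigenvalues.* Let $Q=G^{-1}$. For $j\ne i$, the coefficient of $x_j$ in the regression of $x_i$ on the other atoms is $\ell_{ij}=-Q_{ij}/Q_{ii}$. Call $i$ *regular* if these coefficients satisfy (16). By exchangeability, whp all but $o(m)$ indices are regular.

Define $\widetilde Q_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$, so that $\widetilde Q_{ij}^2=\ell_{ij}\ell_{ji}$ off the diagonal. On the regular indices, write $\widetilde Q=I+C_1+C_2$. Here $C_1$ holds the off-diagonal entries for which both $|\ell_{ij}|$ and $|\ell_{ji}|$ exceed $\zeta$.

The inequality

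$$|\widetilde Q_{ij}v_iv_j|\le\tfrac12\bigl(|\ell_{ij}|v_i^2+|\ell_{ji}|v_j^2\bigr)$$

shows that $C_1$ has operator norm at most $1-\eta$. Each regular row satisfies $\sum_j\ell_{ij}^2\le2$, so Cauchy–Schwarz gives

$$\|C_2\|_{\mathrm F}^2\le2\sqrt{\varepsilon n}\sqrt{2n}\le3n\sqrt\varepsilon.$$

Hence $v^{\mathsf T}\widetilde Qv\ge\frac\eta2\|v\|^2$ on a subspace of $\mathbb R^n$ with codimension at most $12n\sqrt\varepsilon/\eta^2+o(m)$. Since $Q_{ii}\ge1$, the same bound holds for $Q$ on a rescaled subspace. As $\varepsilon$ is arbitrary, the expected number of eigenvalues of $G$ above $M=2/\eta$ is $o(m)$.

*Step 3: Correlations in a spectral window.* Fix $\alpha'>\alpha$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $[\alpha/m,\alpha'/m]$. Let $\Gamma$ be the Gram matrix of $\Pi x_1,\dots,\Pi x_n$. Since $0\preceq\Gamma\preceq G$, it also has $o(m)$ eigenvalues above $M$ in expectation.

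Expand $\operatorname{tr}\Gamma^3$ according to the number of distinct indices. The signs cancel, and terms with a repeated atom are nonnegative. Comparison with independent sampling gives

$$\mathbb E\operatorname{tr}\Gamma^3\le n+6n^2\operatorname{tr}[(\Pi\Sigma)^2]+2n^3\operatorname{tr}[(\Pi\Sigma)^3]=O(m).$$

Let $\Gamma_+$ be the part of $\Gamma$ with eigenvalues above $M$. Hölder's inequality yields $\mathbb E\operatorname{tr}\Gamma_+^2=o(m)$. Since $\Gamma^2\preceq M^2I+\Gamma_+^2$, exchangeability shows that whp

$$\sum_{j\le m}\Gamma_{nj}^2\le M^2+1. \tag{17}$$

Fix $t>0$, and let $X$ count the indices $j\le m$ with $|\Gamma_{nj}|>t$. By (17), whp $X\le(M^2+1)/t^2$. Given $x_n$, the count $X$ is hypergeometric.

Because $m\to\infty$ and $N/m\to\infty$, such a count with mean at least $\lambda>0$ stochastically dominates one that converges to $\mathrm{Poisson}(\lambda)$. It then exceeds any fixed bound with probability bounded below. Therefore $\mathbb E[X\mid x_n]\to0$ in probability, and whp

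$$\max_{j\le m}|\Gamma_{nj}|\le t. \tag{18}$$

*Step 4: The window is nearly empty.* By (16)–(18), whp

$$|\langle\Pi x_n,Px_n\rangle|=\Bigl|\sum_{j\le m}\ell_j\Gamma_{nj}\Bigr|\le t+\sqrt{\varepsilon(M^2+1)}.$$

The left side never exceeds one, and $t$ and $\varepsilon$ are arbitrary. So its expectation tends to zero.

On the other hand, replace $x_n$ by an independent uniform atom and apply Proposition 1 to each eigenvector in the window. This gives

$$\mathbb E\langle\Pi x_n,Px_n\rangle\ge\frac\alpha{1+\alpha}\operatorname{tr}(\Pi\Sigma)-o(1).$$

Thus $\operatorname{tr}(\Pi\Sigma)\to0$, and the window holds $o(m)$ eigenvalues. At most $m/\alpha'$ eigenvalues lie above it. Let $\alpha'\to\infty$. ∎

## Appendix II: Constant Sparsity

We complete the proof of Lemma 8 by finding a large set of atoms whose inner products are nearly constant.

Fix $\varepsilon>0$, and begin with the set of all atoms. Suppose that the current set has centroid $\bar x$ and variance above $\varepsilon$ in a unit direction $u$. The centered variable $\xi=\langle x-\bar x,u\rangle$ lies in $[-2,2]$, so its positive and negative parts each have mean at least $\varepsilon/4$.

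Split the set according to whether $\xi>0$. Each part has relative size at least $\varepsilon/8$, and its centroid is at least $\varepsilon/4$ from $\bar x$. For one of the parts, the squared norm of the centroid therefore increases by at least $\varepsilon^2/16$. Pass to that part and repeat.

After at most $16/\varepsilon^2$ steps, we obtain a set $\mathscr C$ whose covariance has operator norm at most $\varepsilon$. Its relative size is bounded below in terms of $\varepsilon$ alone.

Since $m$ is constant, we may let $\varepsilon\to0$ so slowly that $|\mathscr C|=Ne^{-o(d)}$ and that successful decoding and the three events of Lemma 4 still hold whp for positive messages drawn from $\mathscr C$. Fano's inequality gives $H(c\mid s_4)=o(d)$ for these messages.

Let $\bar x$ now denote the centroid of $\mathscr C$. By (2),

$$Rd-o(d)\le I(c;s_4)\le8Sd\,(1-\|\bar x\|^2).$$

So $1-\|\bar x\|^2$ is bounded away from zero. The covariance bound shows that whp the Gram matrix of the message equals

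$$(1-\|\bar x\|^2)I+\|\bar x\|^2\mathbf 1\mathbf 1^{\mathsf T}+o(1),$$

and hence its inverse is bounded.

Put $g=1+(m-1)\|\bar x\|^2$. Whp,

$$y=\frac1g\sum_jx_j+o(1),\qquad\langle x_j^\dagger,y\rangle=\frac1g+o(1),\qquad\langle x_j^\dagger,\nu\rangle=o(1).$$

Positivity of $b_j$ forces $\gamma\le g+o(1)$. Take a deterministic $\gamma_\star=g+o(1)$ above this bound, and set $F(x)=x$ and $r=P^\perp\nu+\gamma_\star y$. Lemma 4 places $r$ in $\gamma_\star K$, and (6) follows because $\mathbb E\|P\nu\|^2\to0$. ∎
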